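# A short convergence proof for the Newton–cutting-plane routing algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Lemaréchal, Ouorou and Petrou minimize the Kleinrock delay in a network by a dual method combining a Newton model with cutting planes. We give a short proof of their dual convergence and primal recovery theorems, under the conditions of their analysis: exact computations, all cuts kept, and line-search tolerances summing to at most 1. The key fact is that, whenever the predicted increase $\delta$ is less than 1, the aggregate flow is feasible and the duality gap is at most $\delta/(1-\sqrt\delta)$.

**Keywords** Convex optimization · Bundle methods · Multicommodity flows · Kleinrock delay function · Primal recovery

## 1 Introduction

### 1.1 The problem

The routing problem studied in [6] is

$$
\min\ f(y):=\sum_{j=1}^n f_j(y_j)\quad\text{s.t.}\quad y=\sum_{k=1}^K x^k,\quad y<c,\quad x^k\in X^k,\ k=1,\dots,K, \tag{1.1}
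$$

where

- $X^k:=\{x\in\mathbb R^n: Ax=b^k,\ x\ge0\}$ is the flow polyhedron of commodity $k$, assumed nonempty (each sink can be reached from its source);
- $c>0$ is the vector of capacities;
- $f_j(z):=z/(c_j-z)$ for $0\le z<c_j$, and $f_j(z):=+\infty$ elsewhere.

Note that $f$ is lower semicontinuous on $\mathbb R^n$, and that the capacities may make (1.1) infeasible.

The main result of Lemaréchal, Ouorou and Petrou [6] is that their algorithm, recalled in Sect. 4, solves both (1.1) and its dual whenever (1.1) is feasible. It is stated there as Theorems 7.4, 7.6, 8.1 and 8.2. Our purpose is to prove all four more simply.

### 1.2 Existing convergence arguments: outline

The relevant work falls into three groups.

(i) The proof in [6] is the only one we know for this algorithm. With infinitely many ascent steps, it bounds in turn the stability centers, the directions, the Hessian eigenvalues and the stepsizes, and then passes to the limit in an approximate supergradient inequality. With finitely many ascent steps, it uses a packing argument. Primal recovery requires a further limit analysis, which separates active from inactive dual constraints.

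(ii) Other bundle methods have their own analyses: see [5] for the same application, and [2, 3, 7] for convergence rates. These concern proximal stabilization, rather than the Newton model and two-test line-search of [6]. Two ideas from this literature reappear below. One is that a polyhedron supplies only finitely many useful cuts, which goes back at least to [1]; see also [4]. The other is that the predicted progress controls the objective error, as in [2] and [7, Proposition 3.1].

(iii) For a self-concordant function, a Newton decrement less than 1 guarantees that a minimizer exists and bounds the objective error [8]. This theory is extended to composite functions in [9], and primal recovery from a dual Newton scheme is studied in [10]. Our main estimate follows the same pattern, but we prove it directly.

### 1.3 The proposed proof

We rely on three independent facts.

- If the two tolerances sum to at most 1, every stepsize $t\le1/4$ ends the line-search, whatever the data.
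- A whole run contains only finitely many null-steps.
- If $\delta<1$, the aggregate flow is feasible and the duality gap is at most $\delta/(1-\sqrt\delta)$.

For a feasible problem, the first two give $\delta\to0$, and the third then settles the primal and dual problems together. No a priori bound on centers, directions or Hessians is needed, and the two regimes of [6] merge into one. To our knowledge, the first and third facts are new for this algorithm. The proof uses only elementary convexity and the KKT conditions of a quadratic program.

Sections 2 and 3 establish two scalar identities, and Sect. 4 recalls the algorithm. The three facts are proved in Sects. 5 and 6 and the theorem in Sect. 7. Section 8 discusses the assumptions.

## 2 The dual function and the duality gap

As in [6], the dual problem is to maximize

$$
\theta(u):=\Phi(u)+\Pi(u):=\sum_{j=1}^n\Phi_j(u_j)+\sum_{k=1}^K\Pi^k(u)
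$$

over $U:=\{u\in\mathbb R^n: u_j\ge1/c_j \text{ for all } j\}$, where

$$
\Phi_j(u_j):=\min_{0\le z<c_j}\{f_j(z)-u_jz\},\qquad \Pi^k(u):=\min_{x\in X^k}u^\top x. \tag{2.1}
$$

For $u\in U$, set $y_j(u_j):=c_j-\sqrt{c_j/u_j}$. This is an increasing bijection from $[1/c_j,+\infty[$ onto $[0,c_j[$, with inverse $z\mapsto c_j/(c_j-z)^2$. For $0\le z<c_j$,

$$
f_j(z)-u_jz+(\sqrt{c_ju_j}-1)^2=\frac{c_j}{c_j-z}-2\sqrt{c_ju_j}+u_j(c_j-z)=\frac{u_j\,(z-y_j(u_j))^2}{c_j-z}. \tag{2.2}
$$

Hence $\Phi_j(u_j)=-(\sqrt{c_ju_j}-1)^2$, and the first minimum in (2.1) is attained at $y_j(u_j)$.

Now let $z$ be the total flow of a feasible point of (1.1), and let $u\in U$. Then $u^\top z\ge\Pi(u)$ and $u_j/(c_j-z_j)\ge1/c_j^2$, so (2.2) gives a sharpened form of weak duality:

$$
\begin{aligned}
f(z)-\theta(u)&=\big[u^\top z-\Pi(u)\big]+\sum_{j=1}^n\big[f_j(z_j)-u_jz_j-\Phi_j(u_j)\big]\\
&\ge\sum_{j=1}^n\Big(\frac{z_j-y_j(u_j)}{c_j}\Big)^2 .
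\end{aligned}\tag{2.3}
$$

## 3 The model and its error

An iteration starts from a *stability center* $\hat u\in U$ and finite nonempty *bundles* $B^k\subset X^k$. Put

$$
\hat y_j:=y_j(\hat u_j),\qquad r_j:=c_j-\hat y_j=\sqrt{c_j/\hat u_j}.
$$

The model of $\theta$ is $\hat\theta:=\tilde\Phi+\hat\Pi$. Here

$$
\hat\Pi(u):=\sum_{k=1}^K\min_{x\in B^k}u^\top x\ \ge\ \Pi(u)
$$

is concave, and $\tilde\Phi=\sum_j\tilde\Phi_j$ is the second-order expansion of $\Phi$ at $\hat u$:

$$
\tilde\Phi_j(v):=\Phi_j(\hat u_j)-\hat y_j(v-\hat u_j)-\frac{r_j(v-\hat u_j)^2}{4\hat u_j}. \tag{3.1}
$$

Its Hessian is $M:=-\operatorname{diag}\big(r_j/(2\hat u_j)\big)$.

The true function differs from (3.1) by one denominator only. Indeed, from $\Phi_j(v)=-c_jv+2\sqrt{c_jv}-1$ and $\sqrt{c_j}=r_j\sqrt{\hat u_j}$, its first-order remainder is

$$
2r_j\sqrt{\hat u_j}\,\big(\sqrt v-\sqrt{\hat u_j}\big)-r_j(v-\hat u_j)=-r_j\big(\sqrt v-\sqrt{\hat u_j}\big)^2 .
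$$

Thus, for all $v\ge1/c_j$,

$$
\Phi_j(v)=\Phi_j(\hat u_j)-\hat y_j(v-\hat u_j)-\frac{r_j(v-\hat u_j)^2}{\big(\sqrt v+\sqrt{\hat u_j}\big)^2}. \tag{3.2}
$$

Being strongly concave, $\hat\theta$ has a unique maximizer $\hat u+\hat h$ on $U$. It is obtained from the quadratic program

$$
\max_{u\in U,\ \pi}\Big\{\tilde\Phi(u)+\sum_{k}\pi^k:\ \pi^k\le u^\top x\ \text{ for all } k \text{ and all } x\in B^k\Big\}. \tag{3.3}
$$

The *predicted increase* is $\delta:=\hat\theta(\hat u+\hat h)-\theta(\hat u)$. It is nonnegative because $\hat\theta(\hat u)\ge\theta(\hat u)$.

Take any KKT multipliers of (3.3). For each $k$, those attached to $B^k$ are nonnegative and sum to 1, so they define a convex combination $\hat x^k\in X^k$ of the elements of $B^k$. The *aggregate flow* is $\hat x:=\sum_k\hat x^k\ge0$. Complementarity and stationarity read

$$
\hat\Pi(\hat u+\hat h)=(\hat u+\hat h)^\top\hat x,\qquad \hat u+\hat h\ \text{ maximizes }\ Q(u):=\tilde\Phi(u)+u^\top\hat x\ \text{ on } U. \tag{3.4}
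$$

These are the vectors $\hat h,\hat x^k,\hat x$ of [6], where the notation $\hat g:=M\hat h$ is also used.

## 4 The algorithm

The parameters are $\kappa,\kappa'\in\,]0,1[$ and a stopping tolerance $\underline\delta\ge0$. Given $u\in U$, an oracle returns for each $k$ a minimizer $x^k(u)$ of $u^\top x$ over $X^k$. Any minimizer is allowed, for example a shortest-path flow.

**Algorithm 4.1** ([6, Algorithm 6.1]) Choose $\hat u\in U$ and set $B^k=\{x^k(\hat u)\}$ for each $k$.

STEP 1 (*Model*). Compute $\hat h$, $\delta$ and the $\hat x^k$ from (3.3).

STEP 2 (*Stop*). If $\delta\le\underline\delta$, return $\hat u$ and the $\hat x^k$.

STEP 3 (*Line-search*). Starting with $t=1$, call the oracle at $u^+:=\hat u+t\hat h$. If

$$
\theta(u^+)\ge\theta(\hat u)+\kappa t\delta, \tag{4.1}
$$

move $\hat u$ to $u^+$ (*ascent step*). Otherwise, if

$$
\Pi(u^+)\le\Pi(\hat u)+t\big[\hat\Pi(\hat u+\hat h)-\Pi(\hat u)\big]-\kappa't\delta, \tag{4.2}
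$$

keep $\hat u$ (*null-step*). If both tests fail, try again with a new stepsize in $[0.01t,\,0.99t]$.

STEP 4 (*Bundle*). Add $x^k(u^+)$ to $B^k$ for each $k$, and go to Step 1.

A superscript $s$ will mark the quantities present in Step 1 of iteration $s$.

## 5 Backtracking and null-steps

The two tests are combined below as in [6, Lemma 7.1], with identity (3.2) taking the place of the eigenvalue bounds.

**Lemma 5.1** *Assume $\kappa+\kappa'\le1$. If $0<t\le1/4$, then (4.1) or (4.2) holds. Hence Step 3 terminates, with $t\ge1/400$.*

*Proof* The denominator in (3.2) is at least $\hat u_j$, and $t^2\le t/4$. Therefore

$$
\Phi(u^+)-\Phi(\hat u)\ge-t\,\hat y^\top\hat h-t^2\sum_j\frac{r_j\hat h_j^2}{\hat u_j}\ge t\big[\tilde\Phi(\hat u+\hat h)-\Phi(\hat u)\big].
$$

If (4.2) fails, add its negation to this inequality to get $\theta(u^+)-\theta(\hat u)>t\delta-\kappa't\delta\ge\kappa t\delta$, which gives (4.1). So only stepsizes larger than $1/4$ can be reduced, each time by a factor in $[0.01,0.99]$. □

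**Lemma 5.2** *Every run contains only finitely many null-steps.*

*Proof* At a null-step, $\delta>0$. Concavity of $\hat\Pi$, the inequality $\hat\Pi(\hat u)\ge\Pi(\hat u)$ and (4.2) give

$$
\hat\Pi(u^+)\ge(1-t)\Pi(\hat u)+t\,\hat\Pi(\hat u+\hat h)>\Pi(u^+).
$$

So, for some $k$, the face of $X^k$ on which $(u^+)^\top x$ is minimal contains no element of $B^k$. Step 4 adds one, and it is never removed. Each pair ($k$, face of $X^k$) thus occurs at most once, and a polyhedron has finitely many faces. □

## 6 The aggregate flow as a certificate

The next result compares $\delta$ with the duality gap, arc by arc. It does not assume that (1.1) is feasible.

**Proposition 6.1** *At every iteration, $-\frac12\hat h^\top M\hat h\le\delta$. If $\delta<1$, then $(\hat x^1,\dots,\hat x^K)$ is feasible in (1.1) and*

$$
f(\hat x)-\theta(\hat u)\le\frac{\delta}{1-\sqrt\delta}. \tag{6.1}
$$

*Proof* Set $e:=\hat u^\top\hat x-\Pi(\hat u)\ge0$. By (3.4) and the separability of $Q$,

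$$
\delta=e+Q(\hat u+\hat h)-Q(\hat u)=e+\sum_jq_j, \tag{6.2}
$$

where

$$
q_j:=\max_{v\ge1/c_j}\big\{\tilde\Phi_j(v)-\Phi_j(\hat u_j)+(v-\hat u_j)\hat x_j\big\}\ge0 .
$$

Expanding the quadratic $Q$ at its constrained maximizer gives $Q(\hat u)\le Q(\hat u+\hat h)+\frac12\hat h^\top M\hat h$. With (6.2), this proves the first claim.

Now let $\delta<1$. Comparing (6.2) with the equality in (2.3), it suffices to show for each $j$ that

$$
\hat x_j<c_j\qquad\text{and}\qquad G_j:=f_j(\hat x_j)-\hat u_j\hat x_j-\Phi_j(\hat u_j)\le\frac{q_j}{1-\sqrt\delta}.
$$

Fix $j$ and drop it from the notation.

- Suppose $\hat x\le\hat y$. Then $0\le\hat x<c$ and $\hat x=y(v)$ for some $v\in[1/c,\hat u]$, so that $f(\hat x)=\Phi(v)+v\hat x$. Since $v\le\hat u$, (3.1) and (3.2) give $\Phi(v)\le\tilde\Phi(v)$. Hence
$$
G=\Phi(v)-\Phi(\hat u)+(v-\hat u)\hat x\le q .
$$

- Suppose $\hat x>\hat y$. The function maximized in $q$ is $(\hat x-\hat y)(v-\hat u)-r(v-\hat u)^2/(4\hat u)$. Its unconstrained maximizer exceeds $\hat u$, so $q=\hat u(\hat x-\hat y)^2/r$. Because $\hat ur=\sqrt{c\hat u}\ge1$, we get $(\hat x-\hat y)^2/r^2\le q\le\delta$. Therefore
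$$
c-\hat x=r-(\hat x-\hat y)\ge(1-\sqrt\delta)\,r>0,
$$
and (2.2) yields $G=\hat u(\hat x-\hat y)^2/(c-\hat x)\le q/(1-\sqrt\delta)$. □

## 7 Dual convergence and primal recovery

We now take $\underline\delta=0$. If the algorithm stops, every sequence is extended by repeating its last term, so that the limits below are then reached exactly.

**Theorem 7.1** *Run Algorithm 4.1 with $\kappa+\kappa'\le1$ and $\underline\delta=0$. Every line-search terminates and there are finitely many null-steps. If (1.1) is feasible, with optimal value $\bar f$, then:*

(a) *the flows $(\hat x^{1,s},\dots,\hat x^{K,s})$ are feasible for large $s$, and both $f(\hat x^s)$ and $\theta(\hat u^s)$ tend to $\bar f$;*

(b) *these flows form a bounded sequence, and each of its cluster points solves (1.1);*

(c) *the optimal total flow $\bar y$ is unique, and $y(\hat u^s)\to\bar y$;*

(d) *$\theta$ has a unique maximizer $\bar u$ on $U$, and $\hat u^s\to\bar u$;*

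(e) *$\delta^s$, $\hat h^s$ and $\hat g^s$ tend to $0$.*

*If (1.1) is infeasible, then $\delta^s\ge1$ for all $s$ and $\theta(\hat u^s)\to+\infty$.*

*Proof* Lemmas 5.1 and 5.2 give the first assertion, and with (4.1) they show that

$$
\theta(\hat u^{s+1})\ge\theta(\hat u^s)+\frac{\kappa}{400}\,\delta^s\qquad\text{for all large } s. \tag{7.1}
$$

If (1.1) is infeasible, Proposition 6.1 forces $\delta^s\ge1$ for all $s$, so $\theta(\hat u^s)\to+\infty$. From now on, assume feasibility.

(a) By (2.3), $\theta\le\bar f<+\infty$ on $U$, so (7.1) implies $\delta^s\to0$. By Proposition 6.1, the flows are eventually feasible and $f(\hat x^s)-\theta(\hat u^s)\to0$. The claim follows, since then $\theta(\hat u^s)\le\bar f\le f(\hat x^s)$.

(b) For large $s$ we have $0\le\hat x^{k,s}\le c$. A cluster point lies in the closed set $X^1\times\dots\times X^K$, and its total flow $z$ satisfies $f(z)\le\bar f$ by lower semicontinuity. In particular $z<c$, so this point is feasible and optimal.

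(c) Let $\bar y$ be any optimal total flow; one exists by (b). Apply (2.3) with $z=\bar y$ and $u=\hat u^s$. The left-hand side tends to 0, so $y(\hat u^s)\to\bar y$. This also proves uniqueness.

(d) Inverting $y(\cdot)$ gives $\hat u^s\to\bar u\in U$, where $\bar u_j:=c_j/(c_j-\bar y_j)^2$. As an infimum of affine functions, $\theta$ is upper semicontinuous, so $\theta(\bar u)=\bar f$. By (2.3), any maximizer $u\in U$ satisfies $y(u)=\bar y$, that is, $u=\bar u$.

(e) We already have $\delta^s\to0$. By (d), $M^s$ converges to a negative definite matrix. The first claim of Proposition 6.1 then gives $\hat h^s\to0$, and so $\hat g^s=M^s\hat h^s\to0$. □

**Remark 7.2** (Relation to the original statements) Parts (d) and (e) contain Theorem 7.4 of [6], and parts (b) and (c) contain its Theorem 8.1. Here the limits hold along the whole sequence.

Theorems 7.6 and 8.2 of [6] concern a center that stops moving, and assume neither feasibility nor $\kappa+\kappa'\le1$. Lemma 5.2 and Proposition 6.1 do not use these assumptions either. The lemma excludes an infinite tail of null-steps. At a stop with $\delta=0$, the proposition and (2.3) give $\hat h=\hat g=0$ and an optimal primal-dual pair with $\hat x=y(\hat u)$.

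Finally, the last assertion of Theorem 7.1 contains Corollary 8.3 of [6].

**Remark 7.3** (Positive tolerance) Suppose that (1.1) is feasible, $\kappa+\kappa'\le1$ and $0<\underline\delta<1$. By (e), the algorithm stops. By (6.1), it returns a routing that respects the capacities and whose cost is within $\underline\delta/(1-\sqrt{\underline\delta})$ of the optimum.

## 8 Concluding discussion

The condition $\kappa+\kappa'\le1$ enters [6] through its Lemma 7.1, on which its Theorem 7.4 depends. It cannot simply be dropped. Take two parallel arcs with $c=(1,9/4)$ and one commodity with demand $1/2$. Start from $\hat u=(4,4)$ with the bundle $\{(1/2,0)\}$. Then

$$
\hat\theta(\hat u+h)-\theta(\hat u)=-\tfrac1{32}h_1^2-\tfrac32h_2-\tfrac3{64}h_2^2 ,
$$

so $\hat h=(0,-32/9)$, $\delta=128/27$ and $\hat\Pi(\hat u+\hat h)=\Pi(\hat u)$. For every $t\in\,]0,1]$ we have $\Pi(u^+)-\Pi(\hat u)=-\frac38t\delta$ and, by (3.2), $\theta(u^+)-\theta(\hat u)\le\frac34t\delta$. With $\kappa=\kappa'=4/5$, both tests always fail and Step 3 never ends.

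Our proof is short because it uses the structure of (1.1). Lemma 5.1 and Proposition 6.1 rest on the form of Kleinrock's function. Lemma 5.2 rests on the polyhedrality of the $X^k$ and on keeping all cuts, which the proof in [6] also requires. This is the setting in which the theorems of [6] are stated. For other delay functions, its eigenvalue arguments may be easier to adapt.
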